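\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\hR}{\hat{\mathcal R}}
\newcommand{\cM}{\mathcal M_\mu}
\newcommand{\cJ}{\mathcal J}
\newcommand{\rank}{\operatorname{rank}}
\allowdisplaybreaks

\title{Indefinite Kernels Need Small Bags in\\ Coefficient-based Distribution Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study coefficient-based regularized distribution regression, where each of $m$ input distributions is observed through a bag of $N$ points. The known rates for indefinite kernels require $N$ to be large and assume a source condition that depends on the unknown marginal distribution. We prove a dichotomy for symmetric, analytic, universal kernels. If the kernel differs from a semi-definite one by a kernel of finite rank, a dense class of targets satisfies the source condition for all non-degenerate marginals. Otherwise no nonzero continuous target does, and with large bags \emph{every} such target is learned arbitrarily slowly under a generic marginal. Differences of Gaussians and sigmoid kernels fall in the second case. We then show that the sampling noise in the bags removes the obstruction. If the input distributions overlap, the same algorithm is universally consistent for all analytic universal kernels, symmetric or not, if and only if $N\to\infty$ and $N=m^{o(1)}$. For mixtures of kernel sections its worst-case prediction error is $m^{-\Theta(1/\log N)}+N^{-1}$ up to constants. Finally, building each kernel center from two points of its bag on average gives a polynomial rate for all marginals.
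\end{abstract}

\section{Introduction}\label{sec:intro}

Distribution regression (DR) predicts a real response from a probability distribution that is seen only through a finite sample, called a bag. Multiple-instance learning and the prediction of group outcomes from individual records are standard examples \cite{SSPG}. Let $\mathcal X$ be a compact metric space and $k$ a continuous characteristic Mercer kernel on it. The mean embedding
\[
x\mapsto\mu_x=\int_{\mathcal X}k(\cdot,s)\,dx(s)
\]
is an affine homeomorphism from the Borel probability measures on $\mathcal X$ onto a compact convex set $\cM$ in the reproducing kernel Hilbert space $\mathcal H_k$. The input space $X$ is a weakly closed convex set of probability measures of infinite affine dimension, and $X_\mu\subset\cM$ is its image.

Let $\rho$ be a probability measure on $X_\mu\times[-1,1]$, with marginal $\pi$ on $X_\mu$ and regression function $f_\rho$. The first stage draws independent pairs $(u_i,y_i)=(\mu_{x_i},y_i)$, $i\le m$, from $\rho$. Given these, the second stage draws independent points $x_{i,1},\dots,x_{i,N}$ from each $x_i$. We observe the sample $\hat D$ of bags and responses, and put $\hat u_i=\frac1N\sum_jk(\cdot,x_{i,j})$. For a continuous kernel $K:\cM\times\cM\to\mathbb R$, Mao, Shi and Guo \cite{MSG} analyzed the estimator $f_{\hat D}=f_{\alpha_{\hat D}}$, where
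\begin{equation}\label{eq:alg}
f_\alpha=\sum_{i=1}^m\alpha_iK(\cdot,\hat u_i),\qquad
\alpha_{\hat D}=\arg\min_{\alpha\in\mathbb R^m}\Big\{\frac1m\sum_{i=1}^m\big(f_\alpha(\hat u_i)-y_i\big)^2+\lambda m\|\alpha\|_2^2\Big\}.
\end{equation}
This problem is convex even if $K$ is indefinite or asymmetric. They obtained optimal rates for sufficiently large $N$ under several hypotheses, among them the source condition
\begin{equation}\label{eq:source}
f_\rho\in\operatorname{Ran}\,(L_KL_K^*)^{r/2},\qquad L_Kg=\int_{X_\mu}K(\cdot,v)g(v)\,d\pi(v)\quad\text{on }L^2_\pi .
\end{equation}
The marginal $\pi$ is assumed there to be non-degenerate, that is, to have full support.

For a Mercer kernel, every function in $\mathcal H_K$ satisfies (\ref{eq:source}) with $r=\frac12$, whatever $\pi$ is. One can therefore say in advance which functions the method learns. For an indefinite kernel, (\ref{eq:source}) involves the singular functions of an operator built from the unknown $\pi$. This leads to the question of this paper: \emph{what does (\ref{eq:alg}) learn when the marginal is unknown, and with which bag sizes?}

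Our answer has two parts. With large bags, an analytic kernel with infinitely many positive and negative squares has no such guarantee for any nonzero function, even a constant or one of its own sections. With small bags, the algorithm is consistent for all marginals. The reason is that sampling noise moves the centers $\hat u_i$ off the support of $\pi$, and a small displacement suffices for an analytic kernel. So the second stage, usually treated as a source of error, can be the cause of consistency, and the condition on $N$ becomes an upper bound.

Section \ref{sec:main} states the assumptions and results, and Section \ref{sec:related} compares them with earlier work. Section \ref{sec:prelim} presents the key estimates, from which Section \ref{sec:proofs} derives the main results. The Appendix contains the remaining proofs.

\section{Main Results}\label{sec:main}

Let $u\sim\pi$ be a new input and $\hat u$ the embedding of a new bag of $N$ points drawn from it. We measure the error of an estimator $f_\alpha$ by
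\[
\cR=\E\big(f_\alpha(u)-f_\rho(u)\big)^2,\qquad \hR=\E\big(f_\alpha(\hat u)-f_\rho(u)\big)^2,
\]
where the expectations include the training sample. The first is the expected squared $L^2_\pi$ error, the norm used in \cite{MSG}. The second is the excess prediction risk when the new distribution is observed in the same way as the training ones.

\begin{assumption}[analyticity]\label{as:an}
For some $\varrho>0$, $K$ extends to a bounded holomorphic function on $\Omega\times\Omega$, where $\Omega$ is the $\varrho$-neighborhood of $\cM$ in the complexification of $\mathcal H_k$.
\end{assumption}

We call such kernels \emph{analytic}. We call $K$ \emph{universal} if the sections $K(\cdot,v)$, $v\in X_\mu$, span a dense subspace of $C(X_\mu)$. For symmetric $K$, let $n_+$ and $n_-$ be the suprema of the numbers of positive and negative eigenvalues of its Gram matrices on $X_\mu$. The \emph{index} of $K$ is $\min\{n_+,n_-\}$. It is finite exactly when $K$ or $-K$ is, on $X_\mu$, a Mercer kernel plus a kernel of finite rank.

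\begin{example}\label{ex}
The following kernels are symmetric, analytic, universal and of infinite index.
\begin{enumerate}
\item[(i)] Every finite sum $\sum_lb_le^{-a_l\|u-v\|^2}$ with distinct $a_l>0$ and nonzero $b_l$ of both signs.
\item[(ii)] The sigmoid kernel $\tanh(a\langle u,v\rangle+b)$, for each $a\ne0$ and all but countably many $b$.
\end{enumerate}
\end{example}

Our lower bounds hold for every rule, possibly randomized, that selects coefficients with
\begin{equation}\label{eq:B}
\sqrt m\,\|\alpha\|_2\le B_m,
\end{equation}
where $B_m$ is a given sequence. Comparison with $\alpha=0$ shows that (\ref{eq:alg}) satisfies this with $B_m=\lambda^{-1/2}$. The space of marginals carries the weak topology. It is compact and metrizable, and a subset is \emph{residual} if it contains a countable intersection of dense open sets.

\begin{theorem}[large bags]\label{th:large}
Let $K$ be symmetric, analytic, universal and of infinite index. Let $f\in C(X_\mu)$ be any nonzero function with $|f|\le1$. Suppose $N=N_m$ satisfies $B_m^2/N\to0$, and let $0<a_m\to0$. There are a dense set $\mathcal P_0$ of finitely supported marginals and a residual set $\mathcal P_1$ of non-degenerate marginals such that the following holds for every $\rho$ with $f_\rho=f$ and every rule satisfying (\ref{eq:B}).
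\begin{enumerate}
\item[(i)] If $\pi\in\mathcal P_0$, then $\liminf_{m\to\infty}\min\{\cR,\hR\}>0$.
\item[(ii)] If $\pi\in\mathcal P_1$, then $\limsup_{m\to\infty}a_m^{-1}\min\{\cR,\hR\}=\infty$.
\item[(iii)] If $\pi\in\mathcal P_1$, then $f$ violates (\ref{eq:source}) for every $r>0$.
\end{enumerate}
\end{theorem}

The responses may be noiseless, and $X$ may consist of all probability measures on an infinite $\mathcal X$. For algorithm (\ref{eq:alg}) the hypothesis on $N$ reads $\lambda N\to\infty$. Infinite index is the only obstruction.

\begin{corollary}\label{cor:dich}
For a symmetric, analytic, universal kernel the following are equivalent.
\begin{enumerate}
\item[(a)] The index is finite.
\item[(b)] Some nonzero continuous function satisfies (\ref{eq:source}) for every non-degenerate $\pi$, with an exponent $r>0$ that may depend on $\pi$.
\item[(c)] There are a nonzero continuous $f$ with $|f|\le1$, parameters with $\lambda N\to\infty$, and a sequence $a_m\to0$, such that (\ref{eq:alg}) has $\cR=\mathcal O(a_m)$ whenever $f_\rho=f$ and $\pi$ is non-degenerate. The implied constant may depend on $\rho$.
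\end{enumerate}
In this case every finite combination of sections satisfies (b) with $r=\frac12$.
\end{corollary}

We turn to small bags. A bag drawn from a Dirac measure carries no noise, so some condition on the inputs is needed.

\begin{assumption}[overlap]\label{as:ov}
There is $R>1$ such that $z\ll x$ and $\int(dz/dx)^2\,dx\le R$ for all $x,z\in X$.
\end{assumption}

This holds if $X$ is the set of densities with values in $[\tau,1/\tau]$, $0<\tau<1$, with respect to a probability measure of infinite support. It places no restriction on $\pi$, and Theorem \ref{th:large} remains in force under it. For a finite signed measure $\nu$ on $X_\mu$, with total variation $\|\nu\|$, put
\[
f_\nu=\int_{X_\mu}K(\cdot,v)\,d\nu(v),\qquad \mathcal F_K=\{f_\nu:\|\nu\|\le1\}.
\]
The class $\mathcal F_K$ does not depend on $\pi$. From here on $K$ need not be symmetric.

\begin{theorem}[dependence on the bag size]\label{th:small}
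Let Assumption \ref{as:ov} hold.
\begin{enumerate}
\item[(i)] Let $K$ be analytic and $\lambda=m^{-\beta}$ with $0<\beta<\frac12$. There are $C,c>0$ such that, for all $m,N\ge2$ and all $\rho$ with $f_\rho\in\mathcal F_K$, algorithm (\ref{eq:alg}) satisfies
\[
\hR\le C\big(m^{-c/\log N}+N^{-1}\big).
\]
\item[(ii)] There are a symmetric, analytic, universal kernel and a measure $\rho$ with $f_\rho\in\mathcal F_K$ that have the following property. For every $\gamma>0$ there are $C',c'>0$ such that, for all $m,N\ge2$ and every rule satisfying (\ref{eq:B}) with $B_m=m^\gamma$,
\[
\hR\ge c'\big(m^{-C'/\log N}+N^{-1}\big).
\]
\end{enumerate}
\end{theorem}

The worst-case error first falls and then rises with $N$. Its minimum is $\exp(-\Theta(\sqrt{\log m}))$, and this order is attained exactly when $\log N\asymp\sqrt{\log m}$. We call (\ref{eq:alg}) \emph{universally consistent} if $\hR\to0$ for every $\rho$ on $X_\mu\times[-1,1]$.

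\begin{corollary}\label{cor:uc}
Let Assumption \ref{as:ov} hold, let $\lambda=m^{-\beta}$ with $0<\beta<\frac12$, and let $N=N_m\ge2$.
\begin{enumerate}
\item[(i)] Algorithm (\ref{eq:alg}) is universally consistent for every analytic universal kernel if and only if $N\to\infty$ and $\log N=o(\log m)$.
\item[(ii)] It is universally consistent for every continuous universal kernel if $N\to\infty$ and $N\le\beta\log m/(2\log R)$, and only if $N=\mathcal O(\log m)$.
\end{enumerate}
\end{corollary}

Thus, for each kernel in Example \ref{ex} and each nonzero continuous target, there are marginals for which (\ref{eq:alg}) is inconsistent with bags of size $m$ and becomes consistent when all but $\log m$ points of each bag are discarded.

The noise helps only in the centers, which suggests a modification. Let $n_1,\dots,n_m$ be independent of each other and of the data, with $\mathbb P(n_i=n)=2^{-n}$ for $n\ge1$. Let $\hat v_i$ be the embedding of the first $\min\{n_i,N\}$ points of the $i$th bag. The \emph{short-center algorithm} is (\ref{eq:alg}) with $f_\alpha=\sum_i\alpha_iK(\cdot,\hat v_i)$. Its loss is still evaluated at the full bags $\hat u_i$.

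\begin{theorem}[short centers]\label{th:short}
Let Assumptions \ref{as:an} and \ref{as:ov} hold, and let $\lambda=m^{-\beta}$ with $0<\beta<\frac12$. There are $C,\theta>0$ such that, for all $m,N$ and all $\rho$ with $f_\rho\in\mathcal F_K$, the short-center algorithm satisfies
\[
\hR\le C\big(m^{-\theta}+N^{-1}\big),\qquad \cR\le C\big(m^{-\theta}+(\lambda N)^{-1}\big).
\]
\end{theorem}

\section{Related work}\label{sec:related}

The closest work is \cite{MSG}, which builds on the one-stage theory of \cite{SW,GS}. For $\frac12\le r\le2$, singular value decay exponent $a>1$ and H\"older exponent $h\le1$, it takes $\lambda\asymp m^{-2a/(2ar+1)}$ and $N=m^{(3a+2ar)/(h(2ar+1))}\log m$. Then $\lambda N\to\infty$, so Theorem \ref{th:large} applies. There is no conflict, since those rates are conditional on (\ref{eq:source}). Corollary \ref{cor:dich} determines when that condition can be met without knowing the marginal. Signed combinations of Mercer kernels are among the examples in \cite{MSG}, and for Gaussian components it cannot be met.

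For Mercer kernels, sufficient bag sizes were obtained in \cite{SSPG} and reduced in \cite{FGZ,BBGL}; see also \cite{KK}. These analyses bound the second stage as a perturbation, and their guarantees improve as $N$ grows. Theorem \ref{th:large} shows that, for infinite index, a guarantee for all marginals cannot hold for all large $N$. Theorem \ref{th:small} and Corollary \ref{cor:uc} give the bag sizes for which it does hold.

Learning in Kre\u{\i}n spaces \cite{OMCS} also produces combinations of sections at the data. Rates for one such method are derived in \cite{LSHYS} from approximation and spectral assumptions that depend on the marginal. The notion of a good similarity function in \cite{BBS} is likewise relative to a distribution. Da Costa et al.\ \cite{DMOS} ask whether Kre\u{\i}n space solutions make good prediction rules. Theorem \ref{th:large} limits every method of this form that obeys (\ref{eq:B}). It differs from the classical slow-rate theorems \cite[Chapter 3]{GKKW}, where the target is chosen to defeat the estimator. Here the target is prescribed. It may be a Gaussian section, which the Gaussian kernel learns at a polynomial rate under the same marginals.

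Several of our tools have classical origins. Producing a singular interpolation matrix by moving nodes goes back to Mairhuber \cite{Mai}. Invertibility and singularity of particular indefinite Gram matrices are studied in \cite{Mic,Bax}, and analyticity is used in \cite{BSV} to prove almost sure invertibility. We need more than a singular matrix: its null vector must detect a prescribed function. The decomposition of kernels of finite index is standard \cite{Sch}, and we combine it with the usual compactness proof of Finsler's lemma. Duality combined with Hadamard's convexity theorems is used for a different statistical problem in \cite{PSW}. The extrapolation across bag sizes is Richardson's, applied to Bernstein polynomials as in \cite{But}.

We note the limits of our results. Residuality is a topological notion, so Theorem \ref{th:large} does not say that a particular marginal met in practice is bad. The upper bound of Theorem \ref{th:small} concerns $\hR$. By Jensen's inequality it also bounds the $L^2_\pi$ error of the averaged predictor $u\mapsto\E[f_{\hat D}(\hat u)\mid u,\hat D]$, but we do not claim it for $\cR$. The threshold in Corollary \ref{cor:uc}(i) is sharp over the class of kernels, and an individual kernel may tolerate larger bags. The exponent $\theta$ is not optimized.

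\section{Preliminary Results and Error Decomposition}\label{sec:prelim}

\subsection{Preliminary Results}

Let $d_0$ be the diameter of $\cM$ and $V=\operatorname{span}(X_\mu-X_\mu)$. Write $\hat u^{(n)}$ for the embedding of a bag of $n$ points, and $\E_x$ for expectation when the points are drawn from $x$. The Hilbert space Hoeffding inequality \cite[Theorem 3.5]{Pin}, and its integrated form, give
\begin{equation}\label{eq:conc}
\mathbb P_x\big(\|\hat u^{(n)}-\mu_x\|\ge t\big)\le2e^{-nt^2/(2d_0^2)},\qquad
\E_x\|\hat u^{(n)}-\mu_x\|^j\le\big(3d_0\sqrt{j/n}\big)^j\quad(j\in\mathbb N).
\end{equation}
Also $\E_x\|\hat u^{(n)}-\mu_x\|^2\le d_0^2/n$. Let $\omega$ be the modulus of continuity of $K$ in either variable, and put $\omega_N^2=\sup_x\E_x\,\omega(\|\hat u^{(N)}-\mu_x\|)^2$. Then $\omega_N\to0$.

Let $\kappa\ge1$ bound $|K|$, on $\Omega\times\Omega$ if $K$ is analytic. In that case Cauchy's estimate on polydiscs of radius $\varrho/j$ bounds the multilinear norm of the $j$th derivative in either variable:
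\begin{equation}\label{eq:cauchy}
\|D^jK\|\le\kappa(j/\varrho)^j\le\kappa\,j!\,(e/\varrho)^j\qquad\text{on }\cM\times\cM .
\end{equation}
In particular $K$ is Lipschitz in each variable with constant $L_0=\kappa/\varrho$, and $\omega_N\le L_0d_0N^{-1/2}$.

The first key result drives Theorem \ref{th:large}. For a tuple $T=(t_1,\dots,t_n)$, write $K[T]=[K(t_i,t_j)]_{i,j}$ and $f(T)=(f(t_i))_i$.

\begin{proposition}\label{pr:sing}
Let $K$ be symmetric, analytic, universal and of infinite index. For every nonzero $f\in C(X_\mu)$ and every $\varepsilon>0$, there are a finite $\varepsilon$-dense set $T\subset X_\mu$ and a vector $c$ with $K[T]c=0$ and $c^\top f(T)\ne0$.
\end{proposition}

Kernels of finite index behave in the opposite way.

\begin{lemma}\label{le:finite}
If $K$ is symmetric and of finite index, and $\pi$ is non-degenerate, then every $f_\nu$ satisfies (\ref{eq:source}) with $r=\frac12$.
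\end{lemma}

The second key result drives the upper bounds. It says that a mixture of sections that is small on the bags of a single distribution is small on all of $X_\mu$.

\begin{proposition}\label{pr:prop}
Let Assumption \ref{as:ov} hold. Let $h=\int K(w,\cdot)\,d\tau(w)$ for a signed measure $\tau$ on $\cM$ with $\|\tau\|\le1$. Fix $x\in X$ and put $\sigma_n^2=\E_xh(\hat u^{(n)})^2$. Then for all $v\in X_\mu$,
\begin{equation}\label{eq:p1}
|h(v)|\le R^{N/2}\sigma_N+\omega_N .
\end{equation}
If $K$ is analytic, there are $C,c>0$ and $n_0\in\mathbb N$, independent of $\tau$, $x$ and $v$, such that
\begin{align}
|h(v)|&\le C\sigma_N^{c/\log N}+\omega_N&&\text{if }N\ge2\text{ and }\sigma_N\le1,\label{eq:p2}\\
|h(v)|&\le\kappa2^{-j}+\big(2eR^{n_0/2}\big)^j\max_{1\le l\le j}\sigma_{ln_0}&&\text{for every }j\ge1.\label{eq:p3}
\end{align}
\end{proposition}

We will twice use the following identity. Let $x,z\in X$ and $w=dz/dx$. For $t\in\mathbb C$ and a bag $s_1,\dots,s_N$, put $W_t=\prod_{i=1}^N(1+t(w(s_i)-1))$. Since $\int(w-1)\,dx=0$,
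\begin{equation}\label{eq:LR}
\E_x|W_t|^2=\Big(1+|t|^2\int(w-1)^2dx\Big)^N\le\big(1+|t|^2(R-1)\big)^N .
\end{equation}
For $t\in[0,1]$, $W_t$ is the likelihood ratio of a bag from $(1-t)x+tz$ to a bag from $x$.

\subsection{Error Decompositions and Key Results}

We treat both algorithms together. Let $\hat v$ be the center attached to an observation $(u,\hat u,y)$, so that $\hat v=\hat u$ for (\ref{eq:alg}). On the space of square-integrable functions of one observation, define the operator $\mathcal T$ and its adjoint by
\[
\mathcal Tg=F_g(\hat u),\quad F_g(w)=\E[gK(w,\hat v)];\qquad
\mathcal T^*\phi=h_\phi(\hat v),\quad h_\phi(w)=\E[\phi K(\hat u,w)].
\]
The regularization error is
\[
\mathcal D(\lambda)=\min_g\big\{\E(\mathcal Tg-f_\rho(u))^2+\lambda\E g^2\big\}.
\]
It is defined through the noisy centers, so we never compare with the one-stage estimator.

\begin{proposition}\label{pr:upper}
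Let $K$ be continuous and $0<\lambda\le1$. For either algorithm,
\begin{equation}\label{eq:u1}
\hR^{1/2}\le\mathcal D(\lambda)^{1/2}+\frac{4\kappa^2}{\lambda\sqrt m}.
\end{equation}
Moreover, there are $x\in X$ and a function $h$ as in Proposition \ref{pr:prop} such that $\E_xh(\hat v)^2\le\lambda$ and, for every signed measure $\nu$ on $X_\mu$,
\begin{equation}\label{eq:u2}
\mathcal D(\lambda)^{1/2}\le\|f_\rho-f_\nu\|_\pi+\|\nu\|\Big(\omega_N+\sup_{X_\mu}|h|\Big).
\end{equation}
\end{proposition}

For analytic $K$, the bound $\|\alpha\|_1\le\lambda^{-1/2}$ makes the estimator Lipschitz, so
\begin{equation}\label{eq:RR}
|\cR^{1/2}-\hR^{1/2}|\le L_0d_0(\lambda N)^{-1/2}.
\end{equation}
For the lower bound, fix $f\in C(X_\mu)$ and put
\[
\Lambda(\pi,B)=\sup\big\{|\langle f,g\rangle_\pi|-B\|L_Kg\|_\pi:\ g\in C(X_\mu),\ \|g\|_\pi<1\big\}.
\]

\begin{proposition}\label{pr:lower}
Let $K$ be symmetric and analytic. Then $\Lambda(\cdot,B)$ is lower semicontinuous. If $f_\rho=f$ and (\ref{eq:B}) holds, then
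\[
\min\{\cR,\hR\}^{1/2}\ge\Lambda_m(\pi):=\Lambda(\pi,B_m)-2L_0d_0B_mN^{-1/2}.
\]
\end{proposition}

\begin{proof}
For continuous $g$, the quantities $\langle f,g\rangle_\pi$, $\|g\|_\pi^2$ and $\|L_Kg\|_\pi^2$ are integrals of continuous functions against powers of $\pi$. They are therefore continuous in $\pi$, which gives the first claim. Let $\tilde f=\sum_i\alpha_iK(\cdot,u_i)$. By the Lipschitz bound and the Cauchy--Schwarz inequality, both $f_\alpha(u)-\tilde f(u)$ and $f_\alpha(\hat u)-\tilde f(u)$ have root mean square at most $2L_0d_0B_mN^{-1/2}$. If $\|g\|_\pi<1$, then
\[
\|\tilde f-f\|_\pi\ge|\langle f,g\rangle_\pi|-\Big|\sum_i\alpha_iL_Kg(u_i)\Big|
\ge|\langle f,g\rangle_\pi|-B_m\Big(\frac1m\sum_iL_Kg(u_i)^2\Big)^{1/2}.
\]
The last square root has expectation at most $\|L_Kg\|_\pi$.
\end{proof}

\section{Proof of Main Results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{th:large}}

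Let $\mathcal P_0$ consist of the marginals whose support is a finite set $T$ admitting a vector $c$ with $K[T]c=0$ and $c^\top f(T)\neq0$. If $T$ is $\varepsilon$-dense, every marginal is within Wasserstein distance $2\varepsilon$ of one with support exactly $T$. So $\mathcal P_0$ is dense by Proposition \ref{pr:sing}.

Let $\pi\in\mathcal P_0$. Choose a continuous $g$ with $g(t_i)=\eta c_i/\pi(\{t_i\})$, where $\eta>0$ is so small that $\|g\|_\pi<1$. Then $\|L_Kg\|_\pi=0$, so $\Lambda(\pi,B)\ge\eta|c^\top f(T)|>0$ for all $B$. Hence $\liminf_m\Lambda_m(\pi)>0$, and Proposition \ref{pr:lower} gives (i).

For $j\ge2$ consider the sets
\[
\bigcup_{m\ge j}\{\pi:\Lambda_m(\pi)>j\sqrt{a_m}\},\qquad
\bigcup_{m\ge j}\{\pi:\Lambda(\pi,m)>1/\log m\}.
\]
They are open and contain $\mathcal P_0$. The non-degenerate marginals form a residual set, since giving positive mass to a fixed nonempty open set is an open and dense condition. Let $\mathcal P_1$ be the intersection of all these sets. The first family gives (ii).

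Suppose $f=|L_K|^rg_0$, where we may assume $0<r<1$. For $\|g\|_\pi<1$, the spectral theorem and H\"older's inequality give $|\langle f,g\rangle_\pi|\le\|g_0\|_\pi\|L_Kg\|_\pi^r$. Hence
\[
\Lambda(\pi,m)\le\sup_{t\ge0}\big(\|g_0\|_\pi t^r-mt\big)=\mathcal O(m^{-r/(1-r)}).
\]
The second family excludes this for $\pi\in\mathcal P_1$, which proves (iii).\qed

\subsection{Proof of Corollary \ref{cor:dich}}

By Theorem \ref{th:large}, each of (b) and (c) implies (a). Assume (a). Lemma \ref{le:finite} gives (b) and the last assertion. Take a nonzero $f=f_\nu$ with $|f|\le1$ and a non-degenerate $\pi$. By Lemma \ref{le:finite} and the spectral theorem, $g=(\lambda I+L_K^2)^{-1}L_Kf$ satisfies
\[
\|L_Kg-f\|_\pi^2+\lambda\|g\|_\pi^2=\lambda\langle f,(\lambda I+L_K^2)^{-1}f\rangle_\pi=\mathcal O(\sqrt\lambda).
\]
Regard $g$ as the function $g(u)$ of the observation. Then $\mathcal Tg-L_Kg(u)$ has root mean square at most $2L_0d_0\|g\|_\pi N^{-1/2}$. So $\mathcal D(\lambda)=\mathcal O(\sqrt\lambda)$ when $\lambda N\ge1$. With $\lambda=m^{-2/5}$ and any $N\ge m$, (\ref{eq:u1}) and (\ref{eq:RR}) give $\cR=\mathcal O(m^{-1/5})$, which is (c).\qed

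\subsection{Proof of Theorem \ref{th:small}}

For (i), Proposition \ref{pr:upper} provides $h$ and $x$ with $\sigma_N\le\sqrt\lambda$. By (\ref{eq:u1}), (\ref{eq:u2}) and (\ref{eq:p2}), every $\nu$ satisfies
\begin{equation}\label{eq:main}
\hR^{1/2}\le\|f_\rho-f_\nu\|_\pi+\|\nu\|\big(Cm^{-c\beta/(2\log N)}+2L_0d_0N^{-1/2}\big)+4\kappa^2m^{\beta-1/2}.
\end{equation}
Take $f_\nu=f_\rho$, and decrease $c$ to absorb the last term.

For (ii), choose $u_*\in X_\mu$, orthonormal $e_1,e_2\in V$ and $s_0>0$ such that the disc of radius $s_0$ about $u_*$ in the directions $e_1,e_2$ lies in $X_\mu$. Let $J$ exchange $e_1$ and $e_2$ and fix their orthogonal complement. Define
\[
K(w,w')=\frac1{1-Z(w,w')},\qquad Z(w,w')=\frac{\langle w-u_*,J(w'-u_*)\rangle}{2d_0^2}.
\]
Then $|Z|\le\frac12$ on $\cM\times\cM$, and $K$ is symmetric and analytic.

To see that $K$ is universal, let a signed measure $\nu$ annihilate all sections. Expanding along segments from $u_*$ gives $\int\langle w-u_*,J\xi\rangle^jd\nu(w)=0$ for all $j\ge0$ and $\xi\in X_\mu-u_*$. This polynomial identity extends from the convex set $X_\mu-u_*$ to its span $V$, and $JV=V$. Polarization and the Stone--Weierstrass theorem give $\nu=0$.

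Let $u_s=u_*+s_0se_1=\mu_{x_s}$, where $s$ has the arcsine law on $[-1,1]$. Let $y=f(u_s)$ with $f=\frac12K(\cdot,u_*+s_0e_2)$. Put $a=s_0^2/(2d_0^2)$ and $\vartheta=(1-\sqrt{1-a^2})/a\in(0,1)$. With $s=\cos\varphi$,
\[
f(u_s)=\frac1{2(1-as)}=\frac1{\sqrt{1-a^2}}\Big(\frac12+\sum_{j\ge1}\vartheta^j\cos j\varphi\Big).
\]
So $f$ has $L^2_\pi$ distance at least $\vartheta^j/\sqrt2$ from the polynomials in $s$ of degree less than $j$.

\emph{The term $N^{-1}$.} Let $\ell(s)^2=\E[(f_\alpha(\hat u)-f(u_s))^2\mid s]$ and $\epsilon=(RN)^{-1/2}$. For $s\in[-1,0]$ we have $x_{s+\epsilon}=(1-t)x_s+tx_1$ with $t\le\epsilon$. By (\ref{eq:LR}), the likelihood ratio of the two test bags has second moment at most $e$. Insert $f_\alpha(\hat u)$ between the two values of $f$ and take expectations with the test bag drawn from $x_{s+\epsilon}$. This gives
\[
a\epsilon/8\le|f(u_{s+\epsilon})-f(u_s)|\le\ell(s+\epsilon)+\sqrt e\,\ell(s).
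\]
The arcsine density is bounded below. Squaring and integrating over $[-1,0]$ therefore gives $\hR\ge c_1/N$.

\emph{The other term.} Write $K=\sum_{l<j}Z^l+Z^j/(1-Z)$, and split $f_\alpha=P+H$ accordingly. Each term of $P(\hat u)$ involves fewer than $j$ points of the test bag, and $x_s$ is affine in $s$. So the average of $P(\hat u)$ over the test bag is a polynomial in $s$ of degree less than $j$.

Since $\langle e_1,Je_1\rangle=0$, we have $Z(u,u_i)=0$. Hence
\[
|Z(\hat u,\hat u_i)|\le\frac{\|\hat u-u\|+\|\hat u_i-u_i\|}{2d_0}.
\]
By (\ref{eq:B}) and (\ref{eq:conc}), $H(\hat u)$ has root mean square at most $2m^\gamma(5\sqrt{j/N})^j$. Jensen's inequality now yields
\[
\hR^{1/2}\ge\vartheta^j/\sqrt2-2m^\gamma\big(5\sqrt{j/N}\big)^j .
\]
Take $j=\lceil8(\gamma+2)\log m/\log N\rceil$. If $j\le\sqrt N$ and $N\ge(5/\vartheta)^8$, then $5\sqrt{j/N}\le\vartheta N^{-1/8}$. The subtracted term is then at most $2m^{-2}\vartheta^j\le\vartheta^j/2$, so $\hR\ge\vartheta^{2j}/25$. In the remaining cases $N\vartheta^{2j}$ is bounded by a constant, and $\hR\ge c_1/N$ applies. In all cases $\hR\ge c_2(\vartheta^{2j}+N^{-1})$. Finally $\vartheta^{2j}\ge\vartheta^2m^{-C'/\log N}$ with $C'=16(\gamma+2)\log(1/\vartheta)$.\qed

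\subsection{Proof of Corollary \ref{cor:uc}}

For a universal kernel the functions $f_\nu$ are dense in $L^2_\pi$. Sufficiency in (i) follows from (\ref{eq:main}) by letting $m\to\infty$ and then optimizing over $\nu$. Necessity follows from Theorem \ref{th:small}(ii). Sufficiency in (ii) is obtained in the same way from (\ref{eq:p1}), since $R^{N/2}\sqrt\lambda\le m^{-\beta/4}$.

For necessity in (ii), fix $u_*\in X_\mu$ and $0<\epsilon<\max_{v\in X_\mu}\|v-u_*\|$, and put
\[
K(w,v)=e^{-\|w-v\|^2}\big(\|v-u_*\|-\epsilon\big)_+ .
\]
If $\nu$ annihilates the sections, then $v\mapsto\int e^{-\|w-v\|^2}d\nu(w)$ vanishes on a nonempty open subset of $X_\mu$. By analyticity along segments it vanishes on $X_\mu$. Gaussian kernels are universal on compact subsets of a separable Hilbert space \cite{CS}, so $\nu=0$ and $K$ is universal. Take $\pi=\delta_{u_*}$ and $y=1$. By (\ref{eq:conc}), $f_{\hat D}=0$ with probability at least $1-2me^{-N\epsilon^2/(2d_0^2)}$. This tends to one along any subsequence on which $N/\log m\to\infty$.\qed

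\subsection{Proof of Theorem \ref{th:short}}

For $n\le N$, a center has exactly $n$ points with probability at least $2^{-n}$. So the pair $h,x$ from Proposition \ref{pr:upper} satisfies $\sigma_n^2\le2^n\lambda$ for $n\le N$. With $A=2e(2R)^{n_0/2}$, (\ref{eq:p3}) gives
\[
\sup_{X_\mu}|h|\le\kappa2^{-j}+A^j\sqrt\lambda\qquad(0\le j\le N/n_0),
\]
the case $j=0$ being trivial. Let $j$ be the integer part of $\min\{N/n_0,\ \log(1/\lambda)/(4\log A)\}$. Then
\[
\sup_{X_\mu}|h|\le2\kappa\big(2^{-N/n_0}+\lambda^{\log2/(4\log A)}\big)+\lambda^{1/4}.
\]
Since $2^{-N/n_0}=\mathcal O(N^{-1/2})$, the claims follow from (\ref{eq:u1}), (\ref{eq:u2}) and (\ref{eq:RR}).\qed

\section{Appendix}

\subsection{Proof of Proposition \ref{pr:sing}}

We first find a hypersurface of configurations with singular Gram matrix. If the proposition failed, the interpolation energy of $f$ would be unchanged by exchanges of nodes along this hypersurface. We show that this forces $f$ to vanish on an open set where it was assumed to be nonzero.

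A function on $X_\mu^n$ is called analytic if it is the restriction of a holomorphic function on $\Omega^n$. Restriction to segments shows that such a function is either identically zero or nonzero on a dense open subset of $X_\mu^n$. A property is \emph{generic} if it holds wherever some analytic function, not identically zero, is nonzero. Finitely many generic properties hold together generically. By universality and symmetry, sections at distinct points are linearly independent on $X_\mu$.

Put $\Delta(T)=\det K[T]$, with $\Delta(\emptyset)=1$. When $\Delta(T)\ne0$, define
\begin{align*}
K_T(u,v)&=K(u,v)-K(u,T)K[T]^{-1}K(T,v),& q_T(u)&=K_T(u,u),\\
f_T(u)&=f(u)-K(u,T)K[T]^{-1}f(T),& Q(T)&=f(T)^\top K[T]^{-1}f(T).
\end{align*}
The sections of $K_T$ at distinct points outside $T$ are linearly independent. Block elimination gives $\Delta(T,T')=\Delta(T)\det K_T[T']$. When this is nonzero, it also gives $K_{T,T'}=(K_T)_{T'}$ and
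\begin{equation}\label{eq:Q}
Q(T,T')=Q(T)+f_T(T')^\top K_T[T']^{-1}f_T(T').
\end{equation}

\begin{lemma}\label{le:ext}
(i) If $\Delta(T)\ne0$ and $j\ge2$, then $\Delta(T,\cdot)\not\equiv0$ on $X_\mu^j$. In particular $\Delta\ne0$ generically on $X_\mu^j$.

(ii) If the points of $T$ are distinct and $\dim\ker K[T]\le1$, then $\Delta(T,\cdot)\not\equiv0$ on $X_\mu^3$.
\end{lemma}

\begin{proof}
If (i) failed for $j=2$, then $K_T(u,v)^2=q_T(u)q_T(v)$ identically. On a product of open sets where $K_T$ has a fixed nonzero sign, $K_T$ would be a function of $u$ times a function of $v$. Two sections would then be proportional on an open set, hence everywhere, which is impossible.

For $j=3$ and $q_T\not\equiv0$, add one point and then two more. If $q_T\equiv0$, then $\det K_T[u,v,w]=2K_T(u,v)K_T(v,w)K_T(u,w)\not\equiv0$. Larger $j$ follow by adding pairs.

In (ii), the nonsingular case is covered by (i). If $c$ spans $\ker K[T]$, the adjugate of $K[T]$ is $\eta cc^\top$ with $\eta\ne0$. So $\Delta(T,t)=-\eta(K(t,T)c)^2\not\equiv0$. Add such a point $t$ and apply (i).
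\end{proof}

Fix a five-dimensional simplex in $X_\mu$ and a basis $\xi_1,\dots,\xi_5$ of its directions. Let $\partial_0$ be the identity and $\partial_a$ the derivative along $\xi_a$. A prime indicates the second variable. Define the $6\times6$ jet matrix
\[
\cJ_T(u,v)=\big[\partial_a\partial'_bK_T(u,v)\big]_{a,b=0}^5 .
\]

\begin{lemma}\label{le:jet}
For tuples $T$ of any fixed length $n\ge7$, $\rank\cJ_T(u,v)\ge5$ generically in $(T,u,v)$, and $\rank\cJ_T(u,u)\ge5$ generically in $(T,u)$.
\end{lemma}

\begin{proof}
Fix $T$ with $\Delta(T)\ne0$. We claim that the six functions $\partial_aK_T(u,\cdot)$ are linearly independent for generic $u$. It suffices to find one such $u$. Take a small relatively open piece $U$ of the simplex, disjoint from $T$, and a point $t_0$ with $K_T(\cdot,t_0)\ne0$ on $U$. The quotients $K_T(\cdot,t)/K_T(\cdot,t_0)$, $t\in X_\mu$, separate the points of $U$. Choose $u\in U$ where their gradients span a space of maximal dimension $d$, and $d$ quotients with independent gradients there. If $d<5$, their common level set near $u$ is a manifold of positive dimension on which all quotients are constant. This contradicts separation. So $d=5$, which proves the claim.

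For $n\ge2$, let $r_n$ be the maximal rank of $\cJ_T(u,v)$. It is attained generically, because the entries of $\Delta(T)\cJ_T(u,v)$ are analytic. By Lemma \ref{le:ext} and the claim, we can choose $(T,u,v)$ attaining it such that $q_T\not\equiv0$ and the claim holds at both $u$ and $v$. We have
\begin{equation}\label{eq:update}
\cJ_{T,t}(u,v)=\cJ_T(u,v)-\frac{\mathbf a(t)\mathbf b(t)^\top}{q_T(t)},\qquad
\mathbf a(t)=(\partial_aK_T(u,t))_a,\quad\mathbf b(t)=(\partial_bK_T(v,t))_b .
\end{equation}
If $r_n\le5$, then for generic $t$ the vectors $\mathbf a(t)$ and $\mathbf b(t)$ lie outside the column and row spaces of $\cJ_T(u,v)$, respectively. So $r_{n+1}\ge r_n+1$. If $r_n=6$, then $r_{n+1}\ge5$. Hence $r_n\ge5$ for $n\ge7$. The same argument applies with $v=u$.
\end{proof}

Choose nonempty convex open sets $O_1,\dots,O_p\subset X_\mu$, with $p\ge10$, such that $f$ has no zero on $O_1,\dots,O_6$ and every tuple in $O_1\times\dots\times O_p$ is $\varepsilon$-dense. For $n\ge p$ put $\mathcal O_n=O_1\times\dots\times O_p\times X_\mu^{n-p}$.

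\begin{lemma}\label{le:sign}
For some $n\ge p$, $\Delta$ takes both signs on $\mathcal O_n$.
\end{lemma}

\begin{proof}
Suppose not, and let $\epsilon_n\in\{\pm1\}$ be the sign of the nonzero values of $\Delta$ on $\mathcal O_n$. Fix $n\ge p$. Choose $T'=(T,u)\in\mathcal O_{n+1}$ with $\Delta(T)\Delta(T')\ne0$ and $\rank\cJ_T(u,u)\ge5$. Move $u$ slightly toward the center of the simplex, so that small displacements of $u$ in the span of the $\xi_a$ stay in $X_\mu$.

The form $H=[\partial_a\partial'_bK_{T'}(u,u)]_{a,b=1}^5$ is the Schur complement of the corner entry of $\cJ_T(u,u)$, so its rank is at least $4$. Since $K_{T'}(u,\cdot)=0$,
\[
K_{T'}(u+s\xi,u+s\xi')=s^2H(\xi,\xi')+o(s^2).
\]
By hypothesis $q_{T'}$ does not take both signs. Thus $H$ is semi-definite, and hence definite on some plane. So $\det K_{T'}[v,w]>0$ for some $v,w$, that is, $\epsilon_{n+3}=\epsilon_{n+1}$.

It follows that $\epsilon_n\epsilon_{n+1}$ equals a fixed sign $\eta$ for all $n\ge p+1$. For generic $T\in\mathcal O_n$, eliminate the first $p+1$ points of $\eta K[T]$ as a block. All later pivots are positive, so $\eta K[T]$ has at most $p+1$ negative eigenvalues. By continuity this holds on all of $\mathcal O_n$. Every Gram matrix is a principal submatrix of such a $K[T]$. So the index is finite, a contradiction.
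\end{proof}

Fix $n$ from Lemma \ref{le:sign}. Assume that the proposition is false. Since $K[T]$ is symmetric,
\begin{equation}\label{eq:C}
f(T)\in\operatorname{Ran}K[T]\qquad\text{for every }T\in\mathcal O_n\text{ with distinct points}.
\end{equation}

\emph{Step 1: a hypersurface of singular configurations.} Take $T^+,T^-\in\mathcal O_n$ at which $\Delta$ has opposite signs. Perturb them so that their $2n$ points are distinct, no three are collinear, and every subset of at least two points has an invertible Gram matrix. Pass from $T^+$ to $T^-$ by moving one coordinate at a time along a segment. On one of these segments, in coordinate $i_0$ say, the analytic function $\Delta$ changes sign at a point $T^*\in\mathcal O_n$. The points of $T^*$ are distinct.

Let $I\subset\{1,\dots,6\}\setminus\{i_0\}$ have five elements. For each three-element set $A\subset I$, delete the coordinates in $A$ to obtain $T^*_{-A}$. Its Gram matrix becomes invertible when $i_0$ is also deleted, so its kernel has dimension at most one. Lemma \ref{le:ext}(ii) gives $t_A\in X_\mu^3$ with $\Delta(T^*_{-A},t_A)\ne0$.

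We now pass to finite dimensions. Choose a polytope $Y\subset X_\mu$ containing the simplex and the points of $T^\pm$ and of all $t_A$. Let it also contain the points of one configuration satisfying each of the conditions
\begin{equation}\label{eq:gen}
\Delta\ne0\ \text{ on $j$-tuples}\ \ (2\le j\le2n),\qquad \rank\cJ_S(u,v)\ge5\ \ \text{with }|S|=n-3 .
\end{equation}
By analyticity each condition then holds on a dense open subset of the corresponding power of $Y$. Let $Y^\circ$ be the relative interior of $Y$, and let $\mathcal U$ be the intersection of $(Y^\circ)^n$ with a small ball about $T^*$. Then $\mathcal U\subset\mathcal O_n$ is convex and $\Delta$ takes both signs on it. Each $T\in\mathcal U$ has distinct points and satisfies $\Delta(T_{-A},t_A)\ne0$ for all $A$.

The zero set of $\Delta$ in $\mathcal U$ contains an analytic hypersurface. To see this, choose affine coordinates $(b,s)$ with $\Delta(b,0)<0<\Delta(b,1)$ for $b$ in a ball. For each $b$ there is a zero in $s$ of some finite order $j$. It lies in $\{\partial_s^{j-1}\Delta=0,\ \partial_s^j\Delta\ne0\}$, which is a countable union of analytic graphs over balls. On one of these graphs $\Delta$ vanishes for a set of $b$ of positive measure, and hence identically. Write this connected hypersurface as $\Sigma=\{\Psi=0\}$, with $\Psi$ analytic and $\nabla\Psi\ne0$.

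Suppose the partial gradients $\nabla_i\Psi$ vanished identically on $\Sigma$ for all three $i$ in some $A$. Then $\Sigma$ would contain an open piece of a slice $\{T_{-A}=\text{const}\}$. This would give $\Delta(T_{-A},\cdot)\equiv0$ on $Y^3$, contrary to the choice of $t_A$. So $\nabla_i\Psi\not\equiv0$ on $\Sigma$ for at least three $i\in I$. Relabel these as $1,2,3$, and shrink $\Sigma$ so that the three gradients have no zero.

Deleting any one of these three coordinates is now a local diffeomorphism from $\Sigma$ into $(Y^\circ)^{n-1}$. By (\ref{eq:gen}) we can shrink $\Sigma$ again so that every $T=(u_1,u_2,u_3,S)\in\Sigma$ satisfies
\begin{equation}\label{eq:good}
\Delta(S)\,\Delta(u_i,S)\,\Delta(u_i,u_j,S)\ne0,\qquad\rank\cJ_S(u_i,u_j)\ge5\qquad(i\ne j,\ i,j\le3).
\end{equation}

\emph{Step 2: $Q(u_1,u_3,S)$ is locally constant in $u_1$ and in $u_3$.} Let $T\in\Sigma$. By (\ref{eq:good}), a nonzero null vector of $K[T]$ has nonzero entries in positions $1,2,3$. By (\ref{eq:C}), for each $i\le3$ the system $K[T]a=f(T)$ therefore has a solution with $a_i=0$. The number $f(T)^\top a$ is the same for all solutions. Hence
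\begin{equation}\label{eq:exch}
Q(u_1,u_3,S)=Q(u_2,u_3,S)=Q(u_1,u_2,S)\qquad\text{on }\Sigma .
\end{equation}

Fix $T\in\Sigma$, put $S'=(u_3,S)$, and let $\Gamma=\{(u,v):(u,v,S')\in\Sigma\}$. The slices $\Gamma^v=\{u:(u,v)\in\Gamma\}$ and $\Gamma_u=\{v:(u,v)\in\Gamma\}$ are hypersurfaces of $Y^\circ$. Near $(u_1,u_2)$ the function
\[
\tilde K(u,v)=K_{S'}(u,v)\big/\sqrt{q_{S'}(u)q_{S'}(v)}
\]
is analytic. On $\Gamma$ it is constantly $1$ or constantly $-1$ there, because $\det K_{S'}[u,v]=0$.

We claim that for some $v'\in\Gamma_{u_1}$ the hypersurfaces $\Gamma^{v'}$ and $\Gamma^{u_2}$ are transversal at $u_1$. Otherwise all $\Gamma^v$ with $v\in\Gamma_{u_1}$ have the same tangent hyperplane $\Pi$ at $u_1$. Then $\partial_\xi\tilde K(u_1,v)=0$ for $\xi\in\Pi$ and $v\in\Gamma_{u_1}$ near $u_2$. Let $\Pi'$ be the tangent hyperplane of $\Gamma_{u_1}$ at $u_2$. Differentiating along it gives
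\[
\partial_\xi\tilde K=\partial'_{\xi'}\tilde K=\partial_\xi\partial'_{\xi'}\tilde K=0\quad\text{at }(u_1,u_2),\qquad\xi\in\Pi,\ \xi'\in\Pi'.
\]
Form the jet matrix of $\tilde K$ with all directions of $Y$, in bases adapted to $\Pi$ and $\Pi'$. It has rank one after deletion of one row and one column, so its rank is at most $3$. Multiplying a kernel by nonvanishing functions of $u$ and of $v$ preserves this rank. Thus $\rank\cJ_{S'}(u_1,u_2)\le3$. But (\ref{eq:update}) and (\ref{eq:good}) give $\rank\cJ_{S'}(u_1,u_2)\ge4$. This proves the claim.

Let $u$ be close to $u_1$. Since $\nabla_2\Psi\neq0$, there is $v$ close to $v'$ with $(u,v)\in\Gamma$. By transversality $\Gamma^v$ meets $\Gamma^{u_2}$ in some point $\tilde u$. Four applications of (\ref{eq:exch}) give
\[
Q(u,S')=Q(v,S')=Q(\tilde u,S')=Q(u_2,S')=Q(u_1,S').
\]
Exchanging the indices $1$ and $3$ gives the same conclusion for $u_3$.

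\emph{Step 3: the contradiction.} Choose a product $U_1\times U_3\times\mathcal S$ of convex open sets in the image of $\Sigma$ under deletion of $u_2$, and fix $S\in\mathcal S$. By Step 2, $Q(u,w,S)-Q(S)$ equals a constant $\gamma$ on $U_1\times U_3$. By (\ref{eq:Q}), this means
\begin{equation}\label{eq:final}
\gamma\big(q_S(u)q_S(w)-K_S(u,w)^2\big)=f_S(u)^2q_S(w)+f_S(w)^2q_S(u)-2f_S(u)f_S(w)K_S(u,w).
\end{equation}
If $\gamma\ne0$, this is equivalent to
\[
\big(\gamma K_S(u,w)-f_S(u)f_S(w)\big)^2=\big(\gamma q_S(u)-f_S(u)^2\big)\big(\gamma q_S(w)-f_S(w)^2\big).
\]
By continuity, $K_S$ then has the form $a_1(u)b_1(w)+a_2(u)b_2(w)$ on a smaller product of open sets. The same follows directly from (\ref{eq:final}) if $\gamma=0$ and $f_S(u)f_S(w)\ne0$ somewhere. In either case $\cJ_S$, being a limit of matrices of finite differences, has rank at most $2$ there. This contradicts (\ref{eq:good}).

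So $\gamma=0$ and $f_S(u)f_S(w)\equiv0$. Since $q_S$ has no zero on $U_1\cup U_3$, (\ref{eq:final}) forces $f_S=0$ on $U_1$. Thus for every $S\in\mathcal S$ there is a vector $a_S$ with $f=K(\cdot,S)a_S$ on $U_1$. By (\ref{eq:gen}), choose $S,\tilde S\in\mathcal S$ with $\Delta(S,\tilde S)\ne0$. The function $K(\cdot,S)a_S-K(\cdot,\tilde S)a_{\tilde S}$ vanishes on $U_1$, hence on $Y$, hence at the points of $S$ and $\tilde S$. Therefore $a_S=0$, and $f=0$ on $U_1$. But $U_1$ lies in one of $O_1,\dots,O_6$, where $f$ has no zero.\qed

\subsection{Proof of Proposition \ref{pr:prop}}

The function $h$ inherits from $K$ the bound $\kappa$, the modulus $\omega$ and, in the analytic case, the estimates (\ref{eq:cauchy}). Let $v=\mu_z$ and consider the polynomial
\[
p(t)=\E_x\big[h(\hat u^{(N)})W_t\big].
\]
Then $p(1)=\E_zh(\hat u^{(N)})$, so $|p(1)-h(v)|\le\omega_N$. By (\ref{eq:LR}),
\begin{equation}\label{eq:pt}
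|p(t)|\le\sigma_N\big(1+|t|^2(R-1)\big)^{N/2},\qquad t\in\mathbb C.
\end{equation}
Taking $t=1$ proves (\ref{eq:p1}).

For (\ref{eq:p2}), note first that (\ref{eq:pt}) gives $|p(t)|\le e^{R/2}\sigma_N$ when $|t|\le N^{-1/2}$. Next let $t\in[0,1]$ and $x_t=(1-t)x+tz$. For $j\le N$,
\[
p^{(j)}(t)=N(N-1)\cdots(N-j+1)\int h(\hat u^{(N)})\,d(z-x)^{\otimes j}\,dx_t^{\otimes(N-j)}.
\]
The integral is an average of $j$-fold differences of $h$. Each increment replaces one point of the bag and has norm at most $d_0/N$. The parallelepiped spanned by the increments lies in the convex set $\cM$. So (\ref{eq:cauchy}) gives $|p^{(j)}(t)|\le\kappa\,j!\,(ed_0/\varrho)^j$. By Taylor expansion, $|p|\le2\kappa$ on
\[
U=\{t\in\mathbb C:\operatorname{dist}(t,[0,1])<\varrho_1\},\qquad\varrho_1=\varrho/(2ed_0).
\]
This domain does not depend on $N$. Let $\psi$ map the unit disc conformally onto $U$ with $\psi(0)=0$, and put $r_*=|\psi^{-1}(1)|<1$. The Schwarz lemma gives $|\psi(\zeta)|\le(1+\varrho_1)|\zeta|$. Hence $r_N=N^{-1/2}/(1+\varrho_1)$ satisfies $r_N\le r_*$, and $|p\circ\psi|\le e^{R/2}\sigma_N$ on the disc of radius $r_N$. Hadamard's three circles theorem yields
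\[
|p(1)|\le(e^{R/2}\sigma_N)^{\theta_N}(2\kappa)^{1-\theta_N},\qquad
\theta_N=\frac{\log r_*}{\log r_N}\ge\frac c{\log N}.
\]
This proves (\ref{eq:p2}).

For (\ref{eq:p3}), expand $h$ about $v$ up to degree $j-1$. The vector $\hat u^{(n)}-v$ is an average of $n$ independent centered vectors under $\E_z$. In the expectation of the term of degree $i\ge1$, only patterns in which every index is repeated contribute. A pattern with $b\le i/2$ distinct indices carries the factor $n^{-i}n(n-1)\cdots(n-b+1)$. So by (\ref{eq:conc}) and (\ref{eq:cauchy}) there is a polynomial $P$ of degree less than $j$, with $P(0)=h(v)$, such that
\[
\big|\E_zh(\hat u^{(n)})-P(1/n)\big|\le\kappa\big(C_1\sqrt{j/n}\big)^j\quad(n\ge1),\qquad C_1=3ed_0/\varrho .
\]
Put $w_l=(-1)^{j-l}\binom jl\,l^j/j!$ for $1\le l\le j$. Taking the $j$th difference of $l^{j-i}$ shows that $\sum_lw_ll^{-i}$ equals $1$ for $i=0$ and $0$ for $1\le i<j$. Also $|w_l|\le\binom jl\,e^j(l/j)^j$. Therefore
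\[
\Big|h(v)-\sum_{l=1}^jw_l\,\E_zh(\hat u^{(ln_0)})\Big|\le\kappa\big(2eC_1/\sqrt{n_0}\big)^j\le\kappa2^{-j}
\]
for $n_0=\lceil(4eC_1)^2\rceil$. Finally $\sum_l|w_l|\le(2e)^j$, and (\ref{eq:pt}) with $t=1$ gives $|\E_zh(\hat u^{(n)})|\le R^{n/2}\sigma_n$.\qed

\subsection{Proof of Proposition \ref{pr:upper}}

Let $g$ attain $\mathcal D(\lambda)$. Since $\E[y\mid u,\hat u]=f_\rho(u)$, it also minimizes $\E(\mathcal Tg-y)^2+\lambda\E g^2$. So the residual $\epsilon=y-F_g(\hat u)$ satisfies
\[
\E\epsilon^2+\lambda\E g^2\le1,\qquad\lambda g=h_\epsilon(\hat v).
\]
Let $\mathbf g,\boldsymbol\epsilon,\mathbf y$ be the vectors of values at the $m$ observations. Put $A=\frac1m[K(\hat u_i,\hat v_j)]_{i,j}$ and $|\cdot|_m=m^{-1/2}\|\cdot\|_2$. The vector $\hat{\mathbf g}=m\alpha_{\hat D}$ solves $(\lambda I+A^\top A)\hat{\mathbf g}=A^\top\mathbf y$. Hence
\[
\hat{\mathbf g}-\mathbf g=(\lambda I+A^\top A)^{-1}(A^\top\mathbf d+\mathbf d'),\qquad
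d_i=F_g(\hat u_i)-(A\mathbf g)_i,\quad d'_j=(A^\top\boldsymbol\epsilon)_j-h_\epsilon(\hat v_j).
\]
The number $d_i$ is the average over $j$ of $F_g(\hat u_i)-K(\hat u_i,\hat v_j)g_j$. Given observation $i$, the terms with $j\ne i$ are independent and centered, with second moments at most $\kappa^2\E g^2$. The term $j=i$ has second moment at most $4\kappa^2\E g^2$. So $\E d_i^2\le4\kappa^2/(\lambda m)$. In the same way $\E(d'_j)^2\le4\kappa^2/m$. Since $\|(\lambda I+A^\top A)^{-1}A^\top\|\le1/(2\sqrt\lambda)$,
\[
\big(\E|\hat{\mathbf g}-\mathbf g|_m^2\big)^{1/2}\le\frac{3\kappa}{\lambda\sqrt m}.
\]
For each fixed $w\in\cM$,
\[
|f_{\hat D}(w)-F_g(w)|\le\kappa|\hat{\mathbf g}-\mathbf g|_m+\Big|\frac1m\sum_jg_jK(w,\hat v_j)-F_g(w)\Big|.
\]
The last term has root mean square at most $\kappa/\sqrt{\lambda m}$. Evaluating at the independent test bag proves (\ref{eq:u1}).

If $\mathcal D(\lambda)=0$, then (\ref{eq:u2}) holds with $h=0$. Otherwise put $\phi_0=f_\rho(u)-\mathcal Tg$. The normal equation $\lambda g=\mathcal T^*\phi_0$ gives
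\[
\mathcal D(\lambda)=\E\phi_0^2+\lambda^{-1}\E(\mathcal T^*\phi_0)^2=\E[\phi_0f_\rho(u)].
\]
Let $\phi=\phi_0/\mathcal D(\lambda)^{1/2}$ and $h=h_\phi$. Then $\E\phi^2\le1$, so $h$ has the required form. Also $\E h(\hat v)^2\le\lambda$, so $\E_xh(\hat v)^2\le\lambda$ for some $x\in X$. Finally $\E[\phi f_\nu(\hat u)]=\int h\,d\nu$, and hence
\[
\mathcal D(\lambda)^{1/2}=\E\big[\phi(f_\rho-f_\nu)(u)\big]+\E\big[\phi(f_\nu(u)-f_\nu(\hat u))\big]+\int h\,d\nu .
\]
Bounding the three terms gives (\ref{eq:u2}).\qed

\subsection{Proof of Lemma \ref{le:finite}}

Replacing $K$ by $-K$ if necessary, assume $q=n_-<\infty$. Regard $K$ as a bilinear form on finitely supported measures on $X_\mu$. Choose such measures $\nu_1,\dots,\nu_q$ with $K(\nu_i,\nu_j)=-\delta_{ij}$. Put $a_j=f_{\nu_j}$ and $G=K+\sum_ja_j\otimes a_j$. For finitely supported $\tau$, the measure $\tau'=\tau+\sum_jK(\tau,\nu_j)\nu_j$ is $K$-orthogonal to every $\nu_j$. By maximality of $q$, $G(\tau,\tau)=K(\tau',\tau')\ge0$. So $G$ is a Mercer kernel.

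On $\mathcal H=\mathcal H_G\oplus\mathbb R^q$, let $J=I\oplus(-I)$ and $\Phi(u)=(G(\cdot,u),a_1(u),\dots,a_q(u))$. Then $K(u,v)=\langle\Phi(u),J\Phi(v)\rangle$. Since $G(\nu_j,\nu_j)=0$, the vectors $\int\Phi\,d\nu_j$ form a basis of $\{0\}\oplus\mathbb R^q$. Hence $\Phi(X_\mu)$ spans a dense subspace of $\mathcal H$. As $\pi$ is non-degenerate, the operator $S:\mathcal H\to L^2_\pi$ given by $Sw=\langle w,\Phi(\cdot)\rangle$ is injective. It satisfies $L_K=SJS^*$.

There is $t>0$ with $\|w\|^2\le t\langle w,Jw\rangle+t^2\|Sw\|_\pi^2$ for all $w$. Otherwise there would be unit vectors with $\langle w_n,Jw_n\rangle+n\|Sw_n\|_\pi^2<1/n$. Then $Sw_n\to0$, so $w_n\to0$ weakly. Since $I-J$ has finite rank, $\langle w_n,Jw_n\rangle\to1$, a contradiction.

Taking $w=JS^*g$ gives
\[
\|S^*g\|^2\le t\langle g,L_Kg\rangle_\pi+t^2\|L_Kg\|_\pi^2\le C\big\||L_K|^{1/2}g\big\|_\pi^2 .
\]
Now $f_\nu=S\big(J\int\Phi\,d\nu\big)$, so $|\langle f_\nu,g\rangle_\pi|\le C'\||L_K|^{1/2}g\|_\pi$ for all $g$. By the Riesz representation theorem, $f_\nu\in\operatorname{Ran}|L_K|^{1/2}$.\qed

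\subsection{Proof of the claims in Example \ref{ex}}

Symmetry and analyticity are clear. A derivative at a point of $X_\mu$ along directions in $V$ is a limit of finite differences with nodes in $X_\mu$. So if $p$ such derivatives, applied in both variables of $K$, give a definite matrix, then some Gram matrix has $p$ eigenvalues of that sign. Also, both kernels are real analytic on all of $\mathcal H_k\times\mathcal H_k$. So if $f_\nu=0$ on $X_\mu$, then $f_\nu=0$ on the closed affine hull of $X_\mu$.

(i) Take $p$ distinct points $t_i\in X_\mu$ and an orthonormal sequence $(e_j)$ in $V$ orthogonal to their differences. Put $\mathcal L_d=\frac1d\sum_{j\le d}\partial_{e_j}^2$. Given $l$, choose a polynomial $P$ with $P(-2a_{l'})=\delta_{ll'}$ for all $l'$. By the Fourier representation of the Gaussian, applying $P(\mathcal L_d)$ in both variables at $(t_i,t_{i'})$ gives
\[
\sum_{l'}b_{l'}e^{-a_{l'}\|t_i-t_{i'}\|^2}\,\E\,P(-2a_{l'}\chi_d^2/d)^2\ \longrightarrow\ b_le^{-a_l\|t_i-t_{i'}\|^2}\qquad(d\to\infty).
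\]
The limit matrix is definite with the sign of $b_l$, so the index is infinite. If $f_\nu=0$ on $X_\mu$, evaluate $f_\nu$ at $v+se_j$ and let $j\to\infty$. This gives
\[
\sum_lb_le^{-a_ls^2}\int e^{-a_l\|w-v\|^2}d\nu(w)=0\qquad(s\in\mathbb R,\ v\in X_\mu).
\]
Each integral therefore vanishes, and $\nu=0$ by universality of the Gaussian kernel \cite{CS}.

(ii) Let $\psi(t)=\tanh(at+b)$. Take $u_0\in X_\mu$ and a unit vector $e\in V$ orthogonal to $u_0$. Then $K(u_0+se,u_0+te)=\psi(\|u_0\|^2+st)$. The derivatives along $e$ thus give a diagonal matrix with entries $j!\,\psi^{(j)}(\|u_0\|^2)$. The Taylor series of $\psi$ at a real point has a finite radius of convergence, and $\psi$ has no real singularity. By Pringsheim's theorem its coefficients take each sign infinitely often, so the index is infinite.

Write the closed affine hull of $X_\mu$ as $u_\perp+\overline V$ with $u_\perp\perp V$. For all but countably many $b$, $\psi^{(j)}(\|u_\perp\|^2)\neq0$ for every $j\ge0$. If $f_\nu=0$ on $X_\mu$, expanding $f_\nu(u_\perp+t\xi)=0$ in $t$ gives $\int\langle w,\xi\rangle^jd\nu(w)=0$ for all $j\ge0$ and $\xi\in V$. Hence $\nu=0$ by the Stone--Weierstrass theorem.\qed

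\end{document}
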